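\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Perr}{\Pr[\mathcal{E}_{\mathsf{err}}]}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tY}{\widetilde{Y}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact Misclassification Rates for Multiclass Minimum-Norm Interpolation with General Feature Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

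\begin{abstract}
\citet{WS23} found where multiclass minimum-norm interpolation stops generalizing in the Gaussian bi-level ensemble: with $k\asymp n^t$ classes, the error tends to $0$ if $t<t^*$ and to $1$ if $t>t^*$. We determine both the error and the accuracy up to a factor $1+o(1)$. The result holds for general feature weights and every ridge penalty, under mild nondegeneracy conditions. In the bi-level ensemble, the error below the threshold is asymptotic to an explicit constant times $n^{-(t^*-t)/2}$. At the threshold it has an explicit limit in $(0,1)$. Above the threshold the accuracy is $(1+o(1))/k$.

The proof reduces the trained classifier to $k$ independent Gaussian channels, using a multiplicative comparison inequality for argmax probabilities. We also identify the information-theoretic threshold of the ensemble, which Wu and Sahai left open. A spectral classifier attains it, and it can lie strictly beyond the reach of ridge regression and class averaging.
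\end{abstract}

\section{Introduction}
This paper continues the study of overparameterized classification with many classes that was begun by \citet{SAS22} and sharpened by \citet{WS23}.

A linear model can fit noisy training data exactly and still predict well, provided that many weak features absorb the noise \citep{BLLT20}. \citet{MNS21} used a covariance with two eigenvalues, the bi-level ensemble, to show that binary classification can succeed even where regression fails. \citet{SAS22} let the number of classes grow polynomially in this ensemble and conjectured the exponent at which minimum-norm interpolation (MNI) breaks down. \citet{WS23} proved the conjecture. Their theorem is a zero--one law for one family of spectra. It does not give the size of the error or cover the critical exponent. They name more general spectra and the information-theoretic barrier as directions for further work.

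\subsection*{Our contributions}
Our main result, Theorem~\ref{thm:main}, is a nonasymptotic formula for the misclassification rate of MNI and of ridge regression. It approximates both the error and the accuracy multiplicatively. The feature weights need not have two levels, and the label-defining weights need not be equal or be the largest. The number of classes may range from $2$ to $n/\mathrm{polylog}(d)$, where $n$ is the sample size and $d$ the dimension.

For equal label-defining weights, the formula gives a necessary and sufficient spectral condition for generalization. In the bi-level ensemble it gives exact asymptotics below, at and above the threshold. It also shows that constant-factor differences among the label-defining weights can destroy generalization. Finally, Theorem~\ref{thm:it} locates the threshold for arbitrary learners.

\subsection{Brief treatment of related work}
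The closest results are \citet{WS23} and its sequel \citet{WS24}. The sequel shows that the accuracy above the threshold is $\Theta(1/k)$ in the part of the ensemble where regression fails. From this line of work we take the decomposition into survival and contamination, and the idea of removing all label-defining features from the Gram matrix. For a fixed number of classes, \citet{WMT21} give error bounds, and \citet{TOS20} and \citet{C23} give exact asymptotics when $d$ is proportional to $n$.

The effective regularization $\kappa$ and the factor $\Gamma/(1-\Gamma)$ below come from the theory of ridge regression \citep{HMRT22}. Multiplicative approximations of the squared error are due to \citet{CM24} and \citet{MS24}. Here we need the joint geometry of $k$ regressions with sparse, nonlinear targets, and we derive it directly.

\citet{CCK15} compare Gaussian maxima additively under entrywise changes of the covariance, and \citet{ZL21} give a relative comparison of their tails. Our inequality concerns the joint location of two maxima that may be almost perfectly correlated. The critical limit belongs to the extreme-value regime of \citet{HR89}. The function $1-\Psi$ below is the extremal concurrence probability of \citet[Example~6 in the arXiv version]{DRS18}.

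Our spectral classifier is a variant of principal component regression; see \citet{SW02} and \citet{GR24}. It exploits a known phenomenon: the left singular space of a wide matrix can be recoverable when the right one is not \citep{CZ18}.

\section{Problem setup}
Let $2\le k\le n<d$. The training points $x_1,\dots,x_n$ and the test point $x$ are independent $N(0,I_d)$ vectors.

\begin{assumption}[1-sparse noiseless labels]\label{as:labels}
The label of $x_i$ is $\ell_i=\argmax_{m\in[k]}x_i[m]$, and the test label is $\ell=\argmax_{m\in[k]}x[m]$.
\end{assumption}

This assumption is in force throughout. The learner sees weighted points $x_i^w[j]=\sqrt{\lambda_j}\,x_i[j]$, where $\lambda_1,\dots,\lambda_d>0$. Let $X^w\in\R^{n\times d}$ have rows $x_i^w$, and let $z_j\in\R^n$ list the unweighted values of feature $j$. The Gram matrix is $A=\sum_j\lambda_jz_jz_j^\top$. The centered one-hot vectors are $y_m[i]=1\{\ell_i=m\}-1/k$. For a penalty $\gamma\ge0$ the classifier is
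\[
\hat f_m=(X^w)^\top(A+\gamma I)^{-1}y_m,\qquad \hat\ell=\argmax_{m\in[k]}\ \hat f_m^\top x^w .
\]
MNI is the case $\gamma=0$. We write $\err$ for the probability that $\hat\ell\ne\ell$ given the training set, and $\Perr=\E[\err]$.

\begin{definition}[Bi-level ensemble]
Fix $p>1$, $0\le t<r<1$, $0<q<p-r$ and a positive integer $c_k$. Put $d=\lfloor n^p\rfloor$, $s=\lfloor n^r\rfloor$ and $k=c_k\lfloor n^t\rfloor$. The first $s$ features are favored and have weight $\lambda_F=n^{-q}d/s$. The others have weight $\lambda_U=(1-n^{-q})d/(d-s)$. We write
\[
\mu=n^{q+r-1},\qquad t^*=\min\{1-r,\ p+1-2\max\{1,q+r\}\}.
\]
\end{definition}

For general weights, the answer is expressed through the following model.

\begin{definition}[Equivalent channel]\label{def:channel}
Let $\kappa>0$ be the unique solution of $\sum_j\frac{\lambda_j}{\lambda_j+\kappa}+\frac\gamma\kappa=n$, and set
\[
L_j=\frac{\lambda_j}{\lambda_j+\kappa},\qquad L_*=\max_{j\in[d]}L_j,\qquad
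\Gamma=\frac1n\sum_{j=1}^dL_j^2,\qquad N=\frac{n\Gamma}{L_*^2}.
\]
Let $M_k=\E\max_{m\in[k]}x[m]$ and $b=M_k/(k-1)$. With independent standard Gaussians $\xi_1,\dots,\xi_k$, define
\[
T_m=L_m\,x[m]+\tau_m\xi_m,\qquad
\tau_m^2=\frac{\Gamma}{1-\Gamma}\Big(\frac1{kb^2}-L_m(2-L_m)\Big).
\]
The channel error is $\err^*=\Pr[\argmax_{m\in[k]}T_m\ne\ell]$.
\end{definition}

Here $L_j$ is the fraction of feature $j$ that survives training, and $N$ is the effective number of features that contaminate a prediction. We always have $0<\Gamma<1$.

\section{Main results}
We first recall what was known.

\begin{theorem}[\citealp{WS23,WS24}]\label{thm:old}
For MNI in the bi-level ensemble with $t>0$, $\Perr\to0$ if $t<t^*$, and $\Perr\to1$ if $t>t^*$. If $t>t^*$, $q+r>1$ and $c_k=1$, then $\Perr=1-\Theta(1/k)$.
\end{theorem}

Our main theorem replaces these limits by a formula that is valid for general weights.

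\begin{theorem}[Exact rate for general weights]\label{thm:main}
For every $c_0\in(0,1)$ there is a constant $C$ with the following property. Take any weights $\lambda_j>0$ and any penalty $\gamma\ge0$ such that
\[
\Gamma\le1-c_0\qquad\text{and}\qquad
\varepsilon:=C\Big(\frac kn+\frac1N\Big)^{1/4}(\log d)^{5/2}\le1 .
\]
Then, with probability at least $1-d^{-10}$ over the training set,
\[
|\err-\err^*|\le\varepsilon\,\min\{\err^*,\,1-\err^*\}.
\]
The same inequality holds with $\Perr$ in place of $\err$.
\end{theorem}

The condition on $\Gamma$ keeps the model away from the double-descent peak. For MNI with isotropic features, $\Gamma=n/d$. The condition on $\varepsilon$ asks that $n/k$ and $N$ exceed a multiple of $\log^{10}d$. In the bi-level ensemble, $\Gamma\to0$ and $\varepsilon\to0$ for all parameter values.

When the label-defining weights are equal, a single number governs the error. Let $\Phi$ be the standard normal distribution function, let $\xi\sim N(0,1)$, and put
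\[
\Psi(\theta)=1-\E\Big[\frac1{\Phi(\xi)+e^{\theta^2/2-\theta\xi}\,\Phi(\theta-\xi)}\Big].
\]
This function increases strictly from $\Psi(0)=0$ to $\Psi(\infty)=1$.

\begin{corollary}[Spectral criterion]\label{cor:spectral}
Consider a sequence of problems with $\Gamma\le1-c_0$, $\varepsilon\to0$ and $\lambda_1=\dots=\lambda_k$. Put $L=L_1$ and
\[
\theta^2=\frac{\Gamma}{(1-\Gamma)L^2}\Big(\frac{(k-1)^2}{k}-M_k^2L(2-L)\Big).
\]
\begin{enumerate}[label=\normalfont(\alph*)]
\item $\Perr\to0$ if and only if $\frac kn\sum_{j=1}^d(L_j/L)^2\to0$. In that case $\Perr\sim\theta/\sqrt\pi$.
\item If $k\to\infty$ and $\theta\to\theta_0\in(0,\infty]$, then $\Perr\to\Psi(\theta_0)$.
\item If $\theta/(\log k)^{3/2}\to\infty$, then $1-\Perr\sim1/k$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Exact rates in the bi-level ensemble]\label{cor:bilevel}
Let $t>0$ and $\chi=\lim_n n^{t^*}\big(n^{r-1}+n^{1-p}(1+\mu)^2\big)\in\{1,2,4,5\}$. For MNI,
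\[
\Perr=\begin{cases}
(1+o(1))\sqrt{\chi c_k/\pi}\;n^{-(t^*-t)/2}, & t<t^*,\\[2pt]
\Psi(\sqrt{\chi c_k})+o(1), & t=t^*,\\[2pt]
1-(1+o(1))/k, & t>t^*.
\end{cases}
\]
For ridge regression, put $t^\dagger=\min\{1-r,\ p+1-2(q+r)\}$. If $t<t^\dagger$, any penalties $\gamma\ge n\lambda_F$ give $\Perr\to0$. If $t>t^\dagger$, every deterministic sequence of penalties gives $1-\Perr\sim1/k$.
\end{corollary}

The constant $\chi$ equals $1$ unless $q+r=1$ or the two terms defining $t^*$ coincide. No logarithm appears in the rate, and at $t=t^*$ the limit depends on the prefactor $c_k$. Letting $\gamma\to\infty$ gives the class-averaging classifier, so the ridge statement proves the threshold that \citet{WS23} derived heuristically for it.

Theorem~\ref{thm:main} also shows that the success region of Theorem~\ref{thm:old} is not always stable.

\begin{corollary}[Unequal label-defining weights]\label{cor:unequal}
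In the bi-level ensemble with $0<t<t^*$, replace $\lambda_m$ by $(1+m/k)\lambda_F$ for $m\in[k]$. Then MNI has $\Perr\to0$ if $q+r<1$, and $\Perr\to1$ if $q+r>1$.
\end{corollary}

To compare MNI with arbitrary learners we must hide the coordinate system, since otherwise the label can be read off the test point. So suppose that all $n+1$ weighted points are multiplied by one Haar-distributed orthogonal matrix, which the learner does not know. This does not affect classifiers that use only inner products. Let $\widehat\Pi$ project onto the top $s$ eigenvectors of $A$. The \emph{spectral classifier} uses $\hat f_m=(X^w)^\top\widehat\Pi y_m$.

\begin{theorem}[Information-theoretic threshold]\label{thm:it}
Consider the rotated bi-level ensemble with $t>0$.
\begin{enumerate}[label=\normalfont(\alph*)]
\item If $t<1-r$ and $p+1>2(q+r)$, the spectral classifier has $\Perr\to0$.
\item If $t>1-r$ or $p+1<2(q+r)$, every learner has $\Perr\to1$, even if it knows the parameters of the ensemble.
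\end{enumerate}
\end{theorem}

For example, take $(p,q,r)=(1.5,0.7,0.5)$. MNI, ridge regression and averaging all fail once $t>0.1$, whereas the spectral classifier succeeds for every $t\in(0,0.5)$.

\section{Technical overview}
Given the training set, the $k$ scores and the $k$ label-defining test features are jointly Gaussian. We compute their covariance entry by entry, and then show that entrywise control determines the confusion matrix up to a small relative error.

\subsection{Computing the survival and contamination}
\begin{proposition}\label{prop:sucn}
Assume the hypotheses of Theorem~\ref{thm:main} and put $\Delta=\sqrt{k/n+1/N}\,\log d$. With probability at least $1-d^{-10}$ over the training set, there are $\rho_1,\dots,\rho_k\in\R^d$ such that, for every test point,
\[
\hat\ell=\argmax_{m\in[k]}\big(L_mx[m]+\tau_m\langle\rho_m,x\rangle\big),
\]
and, for all $\alpha,\beta\in[k]$,
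\[
\rho_\alpha[\beta]=O(\Delta),\qquad\langle\rho_\alpha,\rho_\beta\rangle=1\{\alpha=\beta\}+O(\Delta).
\]
\end{proposition}

Two devices make the computation short. First, we add one common random vector to all $k$ label vectors. This changes no prediction, and it makes the labels uncorrelated across classes. Second, we condition on these modified labels. The label-defining features then have a strongly log-concave law, so Lipschitz concentration applies. Together with rotational invariance, this takes the place of the sparse Hanson--Wright inequality of \citet{WS23}.

\subsection{A multiplicative comparison inequality}
Entrywise closeness of covariances does not imply closeness in total variation when $k$ is large. An additive comparison would also be too weak, because the error or the accuracy can be much smaller than $\Delta$. We prove the following instead.

\begin{theorem}[Comparison of argmax probabilities]\label{thm:compare}
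Let $(X_m,\eta_m)_{m\in[k]}$ be a centered Gaussian vector whose covariance is within $\Delta$ of $I_{2k}$ in every entry. For arbitrary $L_m\ge0$ and $\tau_m>0$, put $T_m=L_mX_m+\tau_m\eta_m$ and
\[
p_{\alpha\beta}=\Pr[\argmax_mX_m=\alpha,\ \argmax_mT_m=\beta].
\]
Let $p^*_{\alpha\beta}$ be this probability when the covariance is $I_{2k}$. There are absolute constants $c,C>0$ such that, whenever $R\ge1$ and $\sqrt\Delta R^4\le c$,
\[
|p_{\alpha\beta}-p^*_{\alpha\beta}|\le C\sqrt\Delta R^4\,p^*_{\alpha\beta}+Cke^{-R^2/4}.
\]
\end{theorem}

The constants do not depend on the ratios $\tau_m/L_m$. The same inequality therefore covers almost perfect classification and random guessing.

\subsection{Completing the proof sketch}
Theorem~\ref{thm:main} follows by applying Theorem~\ref{thm:compare} with $\eta_m=\langle\rho_m,x\rangle$ and $R^2\asymp\log d$. For equal label-defining weights, the channel is a multiple of $x[m]+\sigma\xi_m$ with $\sigma=\tau_1/L$. The gap between the two largest features has order $1/M_k$, so the relevant parameter is $\theta=\sigma M_k$. The signal strength $b$ is proportional to $M_k$, which is why the logarithms cancel.

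\section{Discussion}
In the bi-level ensemble with $t>0$, MNI has $\theta^2\sim ks/n+(kn/d)(1+\mu)^2$. Theorem~\ref{thm:it} separates these two terms. At the level of exponents, every learner pays the first. The factor $k$ in the second is avoidable. It arises because most of a one-hot vector lies outside the span of the favored features, and the spectral classifier discards that part.

Several questions remain. Our proofs use Gaussian features. Assumption~\ref{as:labels} keeps the classes balanced even when the weights differ, so labels defined through unequally weighted features are not covered. Theorem~\ref{thm:main} excludes $\Gamma\to1$ and very small $N$, and we have not optimized the exponents in $\varepsilon$. Theorem~\ref{thm:it} leaves its boundary cases open.

\appendix

\section{Preliminaries and notation}\label{app:prelim}
Norms are Euclidean or operator norms, and $O(\cdot)$ for a vector or matrix refers to that norm. We write $\phi$ for the standard normal density, $\one$ for the all-ones vector, $P=I_k-\one\one^\top/k$, $Z=[z_1\cdots z_k]$ and $\cL=\diag(L_1,\dots,L_k)$.

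In Appendices~\ref{app:prelim}--\ref{app:sucn} we assume the hypotheses of Theorem~\ref{thm:main}, and implicit constants depend only on $c_0$. By taking the constant in that theorem large, we may assume that $d$ is large and that
\[
\delta:=\sqrt{k\log d/n}\le\Delta
\]
are both as small as needed. ``With high probability'' (w.h.p.) means with probability $1-O(d^{-15})$. We intersect $O(d^2)$ such events.

We have $0<M_2\le M_k\le\sqrt{2\log k}$, so $k^2b^2\le8\log k$. The number $kb^2$ is the squared correlation between $1\{\ell=1\}$ and the Gaussian $x[1]-\frac1k\sum_{m\le k}x[m]$. It is therefore less than $1$, and it tends to $0$ as $k\to\infty$. Hence $\sup_kkb^2<1$. With $\nu^2:=\Gamma/k$, this gives
\begin{equation}\label{eq:scales}
V:=\tfrac1kI-b^2\cL(2I-\cL)\asymp\tfrac1kI,\qquad
b^2\tau_m^2=\frac{\Gamma}{1-\Gamma}V_{mm}\asymp\nu^2,\qquad
\frac{L_*}{\sqrt{nk}}=\frac{\nu}{\sqrt N}.
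\end{equation}

We use the following standard facts, in which $u\ge1$.
\begin{enumerate}[label=(F\arabic*)]
\item \citep[with Gaussian concentration]{G85} Let $G$ be a standard Gaussian matrix with $D$ rows, and let $W=\diag(w_j)$ with $0\le w_j\le w_*$. With probability at least $1-2e^{-u^2/2}$, every unit $v\in\R^D$ satisfies $\big|\|W^{1/2}G^\top v\|-\sqrt{\tr W}\big|\le\sqrt{w_*}(\sqrt D+2u)$.
\item \citep{BL76,L01} Suppose $X$ has a log-concave density with respect to the standard Gaussian measure, and $f$ is $1$-Lipschitz. Then $\mathrm{Var}f(X)\le1$, and $|f(X)-\E f(X)|=O(u)$ with probability at least $1-2e^{-u^2}$.
\item \citep{L01} Let $K\succeq0$ be a fixed $n\times n$ matrix. If $v$ is standard Gaussian, or uniform on the sphere of radius $\sqrt n$, then $\|K^{1/2}v\|=\sqrt{\tr K}+O(u\sqrt{\|K\|})$ with probability at least $1-2e^{-u^2}$.
\item (Bernstein) If $X_1,\dots,X_n$ are i.i.d.\ and $\E|X_1|^j\le j!\,\sigma^2h^{j-2}$ for all $j\ge2$, then $\sum_i(X_i-\E X_i)=O(\sigma\sqrt{nu}+hu)$ with probability at least $1-2e^{-u}$.
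\item \citep{S62} If centered Gaussian vectors $X,X'$ have equal variances and $\mathrm{Cov}X\le\mathrm{Cov}X'$ entrywise, then $\Pr[X\le v]\le\Pr[X'\le v]$ for every vector $v$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}
We first show that neither the error nor the accuracy of the channel is superpolynomially small.

\begin{lemma}\label{lem:floor}
We have $1-\err^*\ge1/k$ and $\err^*\ge cd^{-5}$ for an absolute constant $c>0$.
\end{lemma}
\begin{proof}
The events $\{\ell=m\}$ and $\{\argmax T=m\}$ are both increasing in the independent variables $x[m]$, $\xi_m$ and $-x[j]$, $-\xi_j$ for $j\ne m$. By Harris's inequality they are positively correlated. Summing over $m$ gives the first claim.

For the second, assume by symmetry that $L_1\le L_2$, and put $u=\sqrt{2\log k}$. Consider the event
\begin{gather*}
u\le x[2]\le u+1,\qquad 0<x[1]-x[2]\le n^{-1/2},\qquad x[j]\le u\ \ (3\le j\le k),\\
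\tau_2\xi_2-\tau_1\xi_1>L_*n^{-1/2}.
\end{gather*}
On it, $\ell=1$ and $T_2>T_1$. The third condition has probability at least $1/2$. The fourth has probability bounded below, because $\tau_2^2\gtrsim\Gamma\ge L_*^2/n$. So the event has probability $\gtrsim n^{-1/2}\phi(u+2)^2\gtrsim n^{-1/2}k^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a training set satisfying the conclusion of Proposition~\ref{prop:sucn}. The vector $(x[m],\langle\rho_m,x\rangle)_{m\in[k]}$ has covariance within $O(\Delta)$ of $I_{2k}$ in every entry. Apply Theorem~\ref{thm:compare} with $R^2=80\log d$. Summing over $\alpha\ne\beta$, and separately over $\alpha=\beta$, gives
\[
|\err-\err^*|\le O(\sqrt\Delta\log^2d)\min\{\err^*,1-\err^*\}+O(d^{-17}).
\]
Here $\sqrt\Delta\log^2d=(k/n+1/N)^{1/4}(\log d)^{5/2}\ge d^{-1/4}$, so Lemma~\ref{lem:floor} lets the first term absorb the second. Passing to $\Perr$ adds at most $d^{-10}$, which is absorbed in the same way.
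\end{proof}

\section{Main tools}
\subsection{Rotationally invariant matrices}
\begin{lemma}\label{lem:rot}
Let $K\succeq0$ be a random $n\times n$ matrix whose law is invariant under orthogonal conjugation. Let $\mathcal V$ be an independent subspace of dimension at most $D$. W.h.p., all $v\in\mathcal V$ satisfy
\[
\|K^{1/2}v\|=\frac{\|v\|}{\sqrt n}\Big(\sqrt{\tr K}+O(h)\Big),\qquad h=\sqrt{\|K\|(D+\log d)} .
\]
\end{lemma}
\begin{proof}
Condition on $\mathcal V$ and on the spectrum of $K$. Take a $1/4$-net of the unit sphere of $\mathcal V$ with at most $9^D$ points. By (F3) and a union bound, $|v^\top(nK-(\tr K)I)v|=O(h\sqrt{\tr K}+h^2)$ on the net. The bound extends to the whole sphere at the cost of a factor $2$. Now take square roots, treating the cases $\tr K\ge h^2$ and $\tr K<h^2$ separately.
\end{proof}

\subsection{Decorrelating the labels}
Let $\bar x_i=\frac1k\sum_{m\le k}x_i[m]$, and let $g_1,\dots,g_n$ be fresh standard Gaussians. Define
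\[
w[i]=b\bar x_i+\frac{\sqrt{1-kb^2}}{k}\,g_i,\qquad Y=[y_1\cdots y_k],\qquad\tY=Y+w\one^\top .
\]
Training on $\tY$ instead of $Y$ adds the same quantity to all $k$ scores, so it leaves $\hat\ell$ unchanged. Put
\[
\bar Z=Z-kb\tY,\qquad U=\tY-bZ\cL .
\]

\begin{lemma}\label{lem:labels}
\begin{enumerate}[label=\normalfont(\alph*)]
\item Given $\tY$, the matrix $Z$ satisfies the hypothesis of {\normalfont(F2)}. The rows of $\bar Z$ are conditionally independent and centered. Their conditional covariances satisfy $\Sigma_i\preceq I$ and $\tr(I-\Sigma_i)=k^2b^2$.
\item W.h.p., $\frac1nZ^\top Z=I+O(\delta)$ and $\frac kn\tY^\top\tY=I+O(\delta)$, and every entry of $\frac1nU^\top U-V$ is $O(\delta/k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $z$ and $\tilde y=Pe_{\ell_i}+w[i]\one$ be the $i$th rows of $Z$ and $\tY$. The label is a function of $Pz$, which is independent of $(\bar x_i,w[i])$. By symmetry, $\E[Pz\mid\ell_i]=kbPe_{\ell_i}$. Also $w[i]\sim N(0,k^{-2})$ has covariance $b/k$ with $\bar x_i$, so $\E[\bar x_i\mid w[i]]=kb\,w[i]$. Consequently
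\begin{equation}\label{eq:moments}
\E[z\mid\tilde y]=kb\tilde y,\qquad\E\tilde y\tilde y^\top=\frac Pk+\frac{\one\one^\top}{k^2}=\frac Ik,\qquad\E z\tilde y^\top=bI .
\end{equation}
Conditioning on $\tilde y$ multiplies the density of $z$ by the indicator of a convex cone and by a Gaussian likelihood. Both factors are log-concave, so (F2) applies and gives $\Sigma_i\preceq I$. Finally,
$\Sigma_i=\mathrm{Cov}(Pz\mid\ell_i)+\mathrm{Var}(\bar x_i\mid w[i])\one\one^\top$
has a nonrandom trace. This trace equals its mean, which is $k-\E\|kb\tilde y\|^2=k-k^2b^2$.

(b) The first claim follows from (F1). By (F4), all class counts are $\frac nk(1+O(\delta))$, so $\frac knY^\top Y=P+O(\delta)$. The vector $w\sim N(0,k^{-2}I_n)$ is independent of $Y$. Hence $\frac kn\|w\|^2\one\one^\top=I-P+O(\delta)$ and $\max_m|\langle y_m,w\rangle|=O(k^{-3/2}\sqrt{n\log d})$. The latter bound gives $\frac kn\|Y^\top w\one^\top\|=O(\delta)$, which proves the second claim.

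By \eqref{eq:moments}, the rows of $U$ have second moment matrix $V$. Each $U_{im}$ is $1\{\ell_i=m\}$ plus a Gaussian variable with second moment $O(1/k)$. Thus $\E|U_{i\alpha}U_{i\beta}|^j\le\max_m\E|U_{im}|^{2j}\le j!\,O(1)^j/k$. Now (F4) gives the third claim.
\end{proof}

\subsection{The leave-$k$-out Gram matrix}
Put $a_j=\lambda_j/\kappa$ and $\bar\gamma=\gamma/(n\kappa)$, so that $L_j=a_j/(1+a_j)$. The definition of $\kappa$ gives
\begin{equation}\label{eq:fixed}
\bar\gamma+\frac1n\sum_{j\le d}L_j=1,\qquad\bar\gamma+\frac1n\sum_{j\le d}L_j(1-L_j)=1-\Gamma .
\end{equation}
Define
\[
B=\bar\gamma I+\frac1n\sum_{j>k}a_jz_jz_j^\top,\qquad Q=B^{-1},\qquad
K=\frac1{n^2}\sum_{j>k}a_j^2\,Qz_jz_j^\top Q,\qquad\Gamma_1=\frac1n\sum_{j\le k}L_j^2 .
\]
The matrix $B$ is almost surely invertible: if $\gamma=0$, Cauchy--Schwarz gives $d\ge n/\Gamma>n+k$. The matrices $Q$, $Q^2$ and $K$ are rotationally invariant and independent of $(Z,\tY)$. The next lemma is a standard leave-one-out computation, given in full to obtain the uniformity we need.

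\begin{lemma}\label{lem:resolvent}
W.h.p., $\|Q\|=O(1)$, $\|K\|=O((\Gamma+L_*^2)/n)$, and
\[
\frac{\tr Q}n=1+O(\delta),\qquad\frac{\tr Q^2}n=\frac{1+O(\delta)}{1-\Gamma},\qquad
\tr K=(1+O(\delta))\frac{\Gamma-\Gamma_1}{1-\Gamma}.
\]
\end{lemma}
\begin{proof}
\emph{Smallest eigenvalue.} For $j>k$, let $B_{-j}$ be $B$ without its $j$th summand. We claim that w.h.p.\ $B_{-j}\succeq cI$ for all such $j$, where $c=c(c_0)>0$. This is clear if $\bar\gamma\ge c_0^2/144$. Otherwise \eqref{eq:fixed} gives $\sum_lL_l(1-L_l)\ge2c_0n/3$. Put $c_1=c_0/24$.

If the indices with $L_l\le c_1$ contribute at least $c_0n/3$ to this sum, take $w_l=L_l1\{L_l\le c_1\}$ and $w_*=c_1$. Then $\sum_lw_l\ge8w_*n$. If not, take $w_l=L_l+L_l^2(1-L_l)$ and $w_*=1$. Then
\[
\textstyle\sum_lw_l\ge n(1-\bar\gamma)+c_1c_0n/3\ge(1+c_0^2/144)n .
\]
In both cases $w_l\le\min\{a_l,w_*\}$. After deleting any $k+1$ indices, the sum is still at least $(1+c_0^2/200)w_*n$. The claim follows from (F1), and it implies $\|Q\|=O(1)$.

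\emph{The norm of $K$.} Let $\mathcal I=\{j>k:L_j^2>1-c_0/2\}$. Since $\Gamma\le(1-c_0/2)^2$, we have $|\mathcal I|\le(1-c_0/2)n$. Write
\[
B=B_0+\tfrac1nG_{\mathcal I}D_{\mathcal I}G_{\mathcal I}^\top,\qquad G_{\mathcal I}=[z_j]_{j\in\mathcal I},\qquad D_{\mathcal I}=\diag(a_j)_{j\in\mathcal I}.
\]
For $j>k$ outside $\mathcal I$ we have $a_j=O(L_j)$. Applying (F1) with the weights $a_j$ gives $\|B_0\|=O(1)$. Applying it with the weights $a_j^2$ shows that these indices contribute $O((\Gamma+L_*^2)/n)$ to $\|K\|$.

If $\mathcal I$ is nonempty, then $L_*^2>1/2$, and the least singular value of $G_{\mathcal I}$ is $\gtrsim\sqrt n$ by (F1). The identity $G_{\mathcal I}\cdot\frac1nD_{\mathcal I}G_{\mathcal I}^\top Q=I-B_0Q$ then gives $\|\frac1nD_{\mathcal I}G_{\mathcal I}^\top Q\|^2=O(1/n)=O(L_*^2/n)$. This bounds the remaining part of $K$.

\emph{Traces.} For $i=1,2$ put $\omega_i=\frac1n\tr Q^i$ and $\omega_{ij}=\frac1nz_j^\top B_{-j}^{-i}z_j$. At least $c_0n/2$ eigenvalues of $B$ are at most $\|B_0\|$, so $\omega_i\asymp1$. Interlacing gives $\tr B_{-j}^{-i}=\tr Q^i+O(1)$. By (F3), w.h.p.\ $\omega_{ij}=(1+O(\delta))\omega_i$ for all $j>k$.

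The Sherman--Morrison formula gives $Qz_j=B_{-j}^{-1}z_j/(1+a_j\omega_{1j})$. Substituting it into $\tr(QB)$, $\tr(Q^2B)$ and $\tr K$ yields
\begin{gather*}
1=\bar\gamma\omega_1+\frac1n\sum_{j>k}\frac{a_j\omega_{1j}}{1+a_j\omega_{1j}},\qquad
\omega_1=\bar\gamma\omega_2+\frac1n\sum_{j>k}\frac{a_j\omega_{2j}}{(1+a_j\omega_{1j})^2},\\
\tr K=\frac1n\sum_{j>k}\frac{a_j^2\omega_{2j}}{(1+a_j\omega_{1j})^2}.
\end{gather*}
Let $f(\omega)=\bar\gamma\omega+\frac1n\sum_{j\le d}\frac{a_j\omega}{1+a_j\omega}$. Since $k/n\le\delta$, the first identity gives $f(\omega_1)=1+O(\delta)$. By \eqref{eq:fixed},
\[
|f(\omega)-1|=|\omega-1|\Big(\bar\gamma+\frac1n\sum_{j\le d}\frac{a_j}{(1+a_j)(1+a_j\omega)}\Big)\ge\frac{(1-\Gamma)|\omega-1|}{\max\{1,\omega\}} .
\]
Hence $\omega_1=1+O(\delta)$. The second identity and \eqref{eq:fixed} now give $\omega_2(1-\Gamma)=1+O(\delta)$. The third identity then gives the value of $\tr K$.
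\end{proof}

\section{Computing the survival and contamination}\label{app:sucn}
We prove Proposition~\ref{prop:sucn}. Let $D=\diag(a_1,\dots,a_k)$ and
\[
\bar A=(A+\gamma I)/(n\kappa)=B+\tfrac1nZDZ^\top .
\]
After training on $\tY$, the score of class $m$ is $\langle h_m,x\rangle$, where $h_m[j]=\frac{a_j}nz_j^\top\bar A^{-1}\tY e_m$. Define
\[
\rho_m=\frac{h_m-bL_me_m}{b\tau_m}.
\]
The formula for $\hat\ell$ then holds by construction. Fix $v\in\R^k$ of the form $e_\alpha$ or $e_\alpha\pm e_\beta$ with $\alpha\ne\beta$, and put $h(v)=\sum_mv[m](h_m-bL_me_m)$. By \eqref{eq:scales}, polarization and a union bound over $v$, it suffices to show that w.h.p.
\begin{equation}\label{eq:goal}
\max_{j\le k}|h(v)[j]|=O(\nu\Delta),\qquad\|h(v)\|^2=\frac{\Gamma}{1-\Gamma}\,v^\top Vv+O(\nu^2\Delta).
\end{equation}

\subsection{The label-defining features}
Let $H=\frac1nDZ^\top\bar A^{-1}\tY$ and $J=H-b\cL$. The first $k$ coordinates of $h(v)$ form the vector $Jv$. From $\bar A=B+\frac1nZDZ^\top$ we get
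\begin{equation}\label{eq:woodbury}
\bar A^{-1}\tY=Q(\tY-ZH)=Q(U-ZJ).
\end{equation}
Put $E=\frac1nZ^\top QZ-I$ and $E'=\frac kn\tY^\top Q\tY-I$. Multiplying \eqref{eq:woodbury} by $\frac1nZ^\top$ gives $(\cL^{-1}+E)H=\frac1nZ^\top Q\tY$. Substituting $Z=kb\tY+\bar Z$ on the right, we obtain
\begin{equation}\label{eq:J}
(I+\cL E)Jv=\zeta+b\cL(E'-E\cL)v,\qquad\text{where }\ \zeta=\tfrac1n\cL\bar Z^\top\psi,\quad\psi=Q\tY v .
\end{equation}
Apply Lemma~\ref{lem:rot} to $Q$ and $Q^2$ on the column span of $[Z\ \tY]$. With Lemmas~\ref{lem:labels}(b) and~\ref{lem:resolvent}, this gives
\[
\|E\|+\|E'\|=O(\delta),\qquad\frac{\|\psi\|}n=\frac{(1+O(\delta))\|v\|}{\sqrt{nk(1-\Gamma)}} .
\]
Now condition on $\tY$ and $Q$, which fixes $\psi$. By Lemma~\ref{lem:labels}(a), the vector $\cL\bar Z^\top\psi$ is centered, and
\[
\E\|\cL\bar Z^\top\psi\|^2=\sum_i\psi[i]^2\tr(\cL^2\Sigma_i)=\|\psi\|^2\big(n\Gamma_1-O(L_*^2\log k)\big).
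\]
Its norm and each of its coordinates are $L_*\|\psi\|$-Lipschitz functions of $Z$. By (F2), w.h.p.\ the norm is $\|\psi\|(\sqrt{n\Gamma_1}+O(L_*\sqrt{\log d}))$ and every coordinate is $O(\|\psi\|L_*\sqrt{\log d})$. Using \eqref{eq:scales},
\begin{equation}\label{eq:zeta}
\|\zeta\|=\|v\|\sqrt{\frac{\Gamma_1}{k(1-\Gamma)}}+O(\nu\Delta),\qquad\|\zeta\|_\infty=O(\nu\Delta).
\end{equation}
The last term in \eqref{eq:J} is $O(bL_*\delta)=O(\nu kb\sqrt{\log d/N})=O(\nu\Delta)$. Since $\|\zeta\|=O(\nu)$, it follows that $Jv=\zeta+O(\nu\Delta)$. So \eqref{eq:zeta} also holds with $Jv$ in place of $\zeta$. This proves the first half of \eqref{eq:goal}.

\subsection{The remaining features}
By \eqref{eq:woodbury}, the last $d-k$ coordinates of $h(v)$ have norm $\|K^{1/2}(Uv-ZJv)\|$. Lemma~\ref{lem:labels}(b) gives $\|Uv\|^2/n=(1+O(\delta))v^\top Vv$. Lemma~\ref{lem:resolvent} gives $\|K\|=O(\Gamma/n+\Gamma/N)$. Applying Lemma~\ref{lem:rot} on the line through $Uv$, we find
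\[
\|K^{1/2}Uv\|=\sqrt{\frac{\Gamma-\Gamma_1}{1-\Gamma}\,v^\top Vv}+O(\nu\Delta).
\]
Applying it on the column span of $Z$, and using $\|K\|=O(1/n)$, we find $\|K^{1/2}Z\|^2=O(\Gamma+\delta^2)$. Since $\Gamma_1\le\min\{\Gamma,\delta^2\}$,
\[
\|K^{1/2}ZJv\|^2=O\big((\Gamma+\delta^2)(\Gamma_1/k+\nu^2\Delta^2)\big)=O(\nu^2\Delta^2).
\]
Adding the squared norms of the two blocks gives
\[
\|h(v)\|^2=\frac{\Gamma_1\|v\|^2/k+(\Gamma-\Gamma_1)\,v^\top Vv}{1-\Gamma}+O(\nu^2\Delta).
\]
Finally,
\[
\Gamma_1\big|\|v\|^2/k-v^\top Vv\big|\le2b^2kL_*^2/n=2\nu^2k^2b^2/N=O(\nu^2\Delta).
\]
This proves the second half of \eqref{eq:goal}, and with it Proposition~\ref{prop:sucn}.\qed

\section{Obtaining the exact misclassification rates}
\begin{lemma}\label{lem:channel}
Let $e_k(\sigma)=\Pr[\argmax_{m\in[k]}(x[m]+\sigma\xi_m)\ne\ell]$ and $\theta=\sigma M_k$. Then $e_k$ is increasing in $\sigma$, and the following hold.
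\begin{enumerate}[label=\normalfont(\alph*)]
\item $e_k(\sigma)\sim\theta/\sqrt\pi$ as $\theta\to0$, uniformly in $k\ge2$.
\item $e_k(\sigma)\to\Psi(\theta_0)$ if $k\to\infty$ and $\theta\to\theta_0\in(0,\infty]$.
\item $1\le k(1-e_k(\sigma))\le k^{2/\sigma}$.
\item If $hM_k\le1$, the two largest of $x[1],\dots,x[k]$ are within $h$ of each other with probability $O(hM_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\ell$, on $S=x[\ell]$ and on $\xi=\xi_\ell$. Let $\xi'$ be a fresh standard Gaussian, let $\E'$ denote expectation over it, and put $D=(\xi'-\xi)_+$. The other $k-1$ classes overtake $\ell$ independently, each with probability $\varpi=\E'[\Phi(S)-\Phi(S-\sigma D)]/\Phi(S)$. Thus
\begin{equation}\label{eq:ek}
e_k(\sigma)=\E\big[1-(1-\varpi)^{k-1}\big],
\end{equation}
which is increasing in $\sigma$. Moreover $(k-1)\varpi=\theta\Lambda\Xi$, where
\[
\Lambda=\frac{(k-1)\phi(S)}{M_k\Phi(S)},\qquad\Xi=\E'\int_0^De^{\sigma Sv-\sigma^2v^2/2}\,dv .
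\]
The density of $S$ is $k\phi\Phi^{k-1}$, and integration by parts gives $\E\Lambda=1$. The variables $S/M_k$ are uniformly subgaussian, and $k(1-\Phi(S))$ is stochastically dominated by a standard exponential. Mills' ratio gives $\Lambda\lesssim k(1-\Phi(S))(1+|S|)/M_k$. So each moment of $\Lambda$ is bounded uniformly in $k$.

(a) For small $\theta$, the bound $\Xi\le\E'[De^{\theta D|S|/M_k}]$ shows that $\Xi$ is bounded in $L^4$. As $\theta\to0$, $\Xi-\E'D\to0$ in probability, and hence in $L^2$. Since $\Lambda$ is independent of $\xi$, we get $\E[\Lambda\Xi]\to\E D=1/\sqrt\pi$. With $y=(k-1)\varpi$ we have $y-y^2/2\le1-(1-\varpi)^{k-1}\le y$, and $\E y^2=O(\theta^2)$. The claim follows from \eqref{eq:ek}.

(b) First let $\theta_0<\infty$. Then $\sigma\to0$ and $S/M_k\to1$ in probability. By Mills' ratio, $\Lambda$ converges in law to a standard exponential $\Lambda_\infty$, independent of $\xi$. Also $\theta\Xi\to\E'e^{\theta_0D}-1$ in probability. Therefore
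\[
1-e_k(\sigma)\to\E\exp\big(-\Lambda_\infty(\E'e^{\theta_0D}-1)\big)=\E\big[1/\E'e^{\theta_0D}\big].
\]
The limit is $1-\Psi(\theta_0)$, because $\E'e^{\theta_0D}=\Phi(\xi)+e^{\theta_0^2/2-\theta_0\xi}\Phi(\theta_0-\xi)$. This representation also shows that $\Psi$ increases strictly from $0$ to $1$. The case $\theta_0=\infty$ follows by monotonicity.

(c) The lower bound follows from Harris's inequality, as in Lemma~\ref{lem:floor}. For the upper bound, let $X=(x[m])_{m\le k}$ and $X'=\varrho\,(x[m]+\sigma\xi_m)_{m\le k}$ with $\varrho=(1+\sigma^2)^{-1/2}$. These are $\varrho$-correlated standard Gaussian vectors. Hypercontractivity \citep{N73} gives $\Pr[X\in\mathcal A,X'\in\mathcal A]\le\Pr[X\in\mathcal A]^{2/(1+\varrho)}$ for every Borel set $\mathcal A$. Applying this to the $k$ label regions gives $k(1-e_k(\sigma))\le k^{2\varrho/(1+\varrho)}\le k^{2/\sigma}$.

(d) The probability is at most $(k-1)\E[1-\Phi(S-h)/\Phi(S)]\le hM_k\E[\Lambda e^{h|S|}]=O(hM_k)$.
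\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
We have $\err^*=e_k(\tau_1/L)$ and $\theta=M_k\tau_1/L$. By \eqref{eq:scales}, $\theta^2\asymp k\Gamma/L^2=\frac kn\sum_j(L_j/L)^2$. Now combine Theorem~\ref{thm:main} with Lemma~\ref{lem:channel}. For the necessity in (a), monotonicity and Lemma~\ref{lem:channel}(a) show that $\err^*$ stays away from $0$ along any subsequence on which $\theta$ does.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bilevel}]
Write $L_F$ and $L_U$ for the two values of $L_j$. Since $\lambda_F\to\infty$ and $\lambda_U\to1$, we have $L_*=L_F$ and $N\ge s$ for large $n$. Hence $\varepsilon\to0$. From $(d-s)L_U\le n$ we get $\Gamma\le s/n+n/(d-s)\to0$. Both statements hold for every penalty. As $k\to\infty$,
\begin{equation}\label{eq:theta}
\theta^2\sim\frac{k\Gamma}{L_F^2}\sim\frac{ks}n+\frac{kd}n\Big(\frac{L_U}{L_F}\Big)^2 .
\end{equation}
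For MNI, $sL_F+(d-s)L_U=n$ gives $L_U\sim n/d$. Hence $\kappa\sim d/n$ and $1/L_F=1+\kappa/\lambda_F\sim1+\mu$. So $\theta^2\sim\chi c_kn^{t-t^*}$, and Corollary~\ref{cor:spectral} gives the three cases.

For general $\gamma$,
\[
\frac{L_U}{L_F}=\frac{\lambda_U}{\lambda_F}\cdot\frac{\lambda_F+\kappa}{\lambda_U+\kappa}.
\]
The last factor is at least $1$. It is at most $2$ when $\gamma\ge n\lambda_F$, because $\kappa\ge\gamma/n$. By \eqref{eq:theta}, we always have $\theta^2\gtrsim n^{t-t^\dagger}$, and $\theta^2\asymp n^{t-t^\dagger}$ when $\gamma\ge n\lambda_F$. Apply Corollary~\ref{cor:spectral} again.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unequal}]
As above, $\kappa\sim d/n$ and $\Gamma\to0$, and now $N\ge s/4$. So Theorem~\ref{thm:main} applies. Every $L_j$ changes by a bounded factor, so $\tau_m/L_*=O(n^{-(t^*-t)/2})$ uniformly in $m$.

If $q+r<1$, then $1-L_m=O(\mu)$. For some $c>0$ we therefore have $\max_m|T_m-x[m]|\le n^{-c}$ with probability $1-o(1)$. Lemma~\ref{lem:channel}(d) gives $\err^*\to0$.

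If $q+r>1$, then $\mu T_m=(1+m/k)x[m]+o(\sqrt{\log k})$ uniformly in $m$, with probability $1-o(1)$. Fix $h\in(0,1)$. The maximum of $x[m]$ over any fixed positive fraction of $[k]$ is $(1+o(1))\sqrt{2\log k}$ in probability. Hence the largest value of $\mu T_m/\sqrt{2\log k}$ is at most $2-h+o(1)$ on $m\le(1-h)k$, and at least $2-h/2-o(1)$ on $m>(1-h/2)k$. So $\argmax T>(1-h)k$ with probability $1-o(1)$, whereas $\ell>(1-h)k$ with probability $h+o(1)$. Let $h\to0$.
\end{proof}

\section{Comparison to arbitrary learners}
We prove Theorem~\ref{thm:it}. Constants may now depend on the parameters of the ensemble. Write $Z_s=[z_1\cdots z_s]$, $G=[z_{s+1}\cdots z_d]$ and
\[
\omega=\sqrt{d/n}\,/\lambda_F\asymp n^{-(p+1-2(q+r))/2}.
\]
By (F1), w.h.p.\ $Z_s^\top Z_s=n(I+O(\sqrt{s/n}))$ and $GG^\top=(d-s)I+O(\sqrt{nd})$.

\subsection{The spectral classifier}
Assume the conditions of part (a). Then $\omega$ and $ks/n$ are polynomially small. Let $\Pi$ project onto the column span of $Z_s$. We have
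\[
A-\lambda_U(d-s)I=\lambda_FZ_sZ_s^\top+O(\sqrt{nd}),
\]
and the nonzero eigenvalues of the first term are $\sim n\lambda_F$. The Davis--Kahan theorem gives $\|\widehat\Pi-\Pi\|=O(\omega)$.

Write $y_m=bZPe_m+v_m$. For $j\le s$, the products $z_j[i]v_m[i]$ are i.i.d.\ in $i$, and they are centered because $\E[Z^\top Y]=nbP$. We have $|v_m[i]|\le1\{\ell_i=m\}+1/k+b|(ZP)_{im}|$. By symmetry, $\max_{l\in[k]\cup\{j\}}|x_i[l]|$ is independent of $\ell_i$. It follows that
\[
\E\big|z_j[i]v_m[i]\big|^l\le l!\,O(\sqrt{\log k})^l/k\qquad(l\ge2).
\]
By (F4), w.h.p.\ $|\langle z_j,v_m\rangle|=O(\sqrt{n/k}\log n)$ for all $j\le s$ and $m\le k$. Thus $\|\Pi v_m\|=O(\sqrt{s/k}\log n)$.

Next, $(I-\Pi)v_m=(I-\Pi)y_m$ has norm $O(\sqrt{n/k})$ w.h.p. Given $Z_s$, this vector is fixed. The matrix $(I-\Pi)\widehat\Pi(I-\Pi)$ is then rotationally invariant on the range of $I-\Pi$, with trace at most $s$ and norm at most $1$. Lemma~\ref{lem:rot}, applied in that space, gives $\|\widehat\Pi(I-\Pi)v_m\|=O(\sqrt{s/k})$. Since $b\gtrsim1/k$, there is $c>0$ such that
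\[
\|\widehat\Pi y_m-bZPe_m\|=O\big(b\sqrt n\,\omega+\sqrt{s/k}\log n\big)=O(b\sqrt n\,n^{-c}).
\]
The coefficient vector of the $m$th score on the unweighted test point is $(\lambda_FZ_s^\top\widehat\Pi y_m,\ \lambda_UG^\top\widehat\Pi y_m)$. After division by $\lambda_Fbn$, it equals $(Pe_m,0)+O(n^{-c}+\sqrt{s/n}+\omega)$. So, with probability $1-o(1)$, the rescaled scores equal $x[m]$ up to a common shift and a polynomially small error, uniformly in $m$. Lemma~\ref{lem:channel}(d) proves part (a).

\subsection{Impossibility when $t>1-r$}
Write the rotation as $O'\diag(W,I_{d-s})$, where $O'$ and $W$ are independent Haar matrices of sizes $d$ and $s$. Reveal $O'$ to the learner. The unfavored coordinates are then irrelevant. What remains are standard Gaussian vectors $\zeta_1,\dots,\zeta_n,\zeta\in\R^s$, independent of $W$. Their labels are given by $\ell_W(\zeta)=\argmax_{m\le k}\langle w_m,\zeta\rangle$, where $w_m$ is the $m$th column of $W$.

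We use the standard device of a second posterior sample. Draw $W'$ from the posterior of $W$ given the training set. If $\pi_m$ is the posterior probability of test label $m$, the best possible accuracy is
\[
\E\max_m\pi_m\le\Big(\E\sum_m\pi_m^2\Big)^{1/2}=\Pr[\ell_W(\zeta)=\ell_{W'}(\zeta)]^{1/2}.
\]
Fix $h\in(0,1)$, and call $m\in[k]$ \emph{aligned} if $\langle w_m,w_m'\rangle>1/2$. Given the earlier columns, $w_m$ is uniform on the unit sphere of a subspace of dimension at least $s/2$. For a fixed $W'$, it is therefore aligned with conditional probability at most $e^{-s/16}$. So at least $hk$ indices are aligned with probability at most $2^ke^{-hks/16}$.

The actual $W'$ is a function of the $n$ training labels and of randomness independent of $W$. A union bound over the label vectors bounds the corresponding probability by $k^n2^ke^{-hks/16}$. This tends to $0$, because $t+r>1$.

Suppose that fewer than $hk$ indices are aligned, and put $u^2=1.8\log k$. With probability $1-o(1)$ over $\zeta$, the maxima defining $\ell_W(\zeta)$ and $\ell_{W'}(\zeta)$ both exceed $u$. If both are attained at $m$, then $\langle w_m+w_m',\zeta\rangle>2u$. For unaligned $m$ we have $\|w_m+w_m'\|^2\le3$, so this event has probability at most $e^{-2u^2/3}=k^{-1.2}$. The two labels therefore agree with probability at most $h+k^{-0.2}+o(1)$. Let $h\to0$.

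\subsection{Impossibility when $p+1<2(q+r)$}
Given the unrotated points, the law of the rotated points depends only on their Gram matrix. So any learner can be simulated from the Gram matrix of the $n+1$ points and the training labels.

Generate the first $k$ test coordinates as follows. Draw $\tilde x\sim N(0,I_k)$ and an independent uniform $\ell\in[k]$, and swap the largest entry of $\tilde x$ with entry $\ell$. The result $x^{(\ell)}$ is standard Gaussian and has label $\ell$. Reveal $\tilde x$, the test coordinates $k+1,\dots,s$, and the unrotated training set. These are independent of $\ell$.

Let $g$ be the unfavored part of the test point. Let $G^+$ be the pseudoinverse of $G$, and let $\Pi_G$ project onto the row space of $G$. The unrevealed entries of the Gram matrix are functions of the revealed data and of
\[
(\Pi_Gg+v_\ell,\ \|g\|^2),\qquad v_\ell=(\lambda_F/\lambda_U)\,G^+Z(x^{(\ell)}-\tilde x).
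\]
The vector $x^{(\ell)}-\tilde x$ has at most two nonzero entries. With probability $1-o(1)$ over the revealed data, we thus have $\max_\ell\|v_\ell\|=O(\sqrt{\log n}/\omega)=o(1)$. Condition on such data.

The law of $(\Pi_Gg+v_\ell,\|g+v_\ell\|^2)$ is within total variation distance $\|v_\ell\|$ of the law of $(\Pi_Gg,\|g\|^2)$. Given $\Pi_Gg$, the variables $\|g\|^2$ and $\|g+v_\ell\|^2$ are translates of a $\chi^2_{d-s-n}$ variable, and the shifts differ by $2\langle v_\ell,g\rangle+\|v_\ell\|^2$. This $\chi^2$ density is unimodal and bounded by $1/2$. Replacing one variable by the other therefore costs a further $O(\|v_\ell\|)$ in total variation.

Hence the $k$ possible laws of the observation are all within $o(1)$ of a single law. The accuracy of any learner is at most $1/k+o(1)\to0$. This completes the proof of Theorem~\ref{thm:it}.\qed

\section{Proof of the multiplicative comparison inequality}
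We prove Theorem~\ref{thm:compare}. All constants here are absolute. Fix $\alpha,\beta$, possibly equal, and put $s_j=\sqrt{L_j^2+\tau_j^2}$. Define
\[
V=(X_j,\eta_j)_{j\in\{\alpha,\beta\}},\qquad W=(X_j,\,T_j/s_j)_{j\notin\{\alpha,\beta\}}.
\]
Let $V^*$ and $W^*$ be the corresponding vectors under identity covariance. Put $F(u)=\Pr[W^*\le u]$, with $F=1$ if $W$ is empty.

\paragraph{Shifting the thresholds.}
We have $F=\prod_jF_j$, where $F_j$ is a bivariate normal distribution function with unit variances and correlation $L_j/s_j\in[0,1)$. Let a prime denote the derivative in the direction $\one$. Differentiating the density shows that $F_j'=\E[g_j1_{\mathcal A_j}]$. Here $\mathcal A_j$ is an event of probability $F_j$, and $g_j$ is a centered Gaussian of variance $2/(1+L_j/s_j)\le2$. The same quantity equals $\E[-g_j1_{\mathcal A_j^c}]$. Truncating at $\sqrt2R$ in each expression gives
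\[
F_j'\le\sqrt2R\min\{F_j,1-F_j\}+e^{-R^2/2}\le3RF_j(1-F_j)+e^{-R^2/2}.
\]
Now $\sum_j(1-F_j)\le\log(1/F)$ and $F\log(1/F)\le R^2F+e^{-R^2}$. The product rule therefore yields $F'\le3R^3F+O(ke^{-R^2/2})$. By Gr\"onwall's inequality and monotonicity, for every $u$ and every $0\le h\le R^{-3}$,
\begin{equation}\label{eq:shift}
F(u\pm h\one)=(1+O(hR^3))F(u)+O(ke^{-R^2/2}).
\end{equation}

\paragraph{Comparing the conditional laws.}
Condition on $V=v$ with $\|v\|_\infty\le R$. Since $V$ has at most four coordinates, the remaining $(X_j,\eta_j)$ have conditional means $O(\Delta R)$, and their conditional covariance is within $O(\Delta)$ of the identity in every entry. Let $\widetilde W$ be $W$, centered and scaled to unit variances under this conditional law. Let $\tilde\varrho$ and $\varrho^*$ be the correlation matrices of $\widetilde W$ and $W^*$. We claim that
\begin{equation}\label{eq:corr}
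1-\tilde\varrho_{il}=(1+O(\Delta))(1-\varrho^*_{il})\qquad\text{for all }i,l .
\end{equation}
For coordinates from different classes, $\varrho^*_{il}=0$ and $\tilde\varrho_{il}=O(\Delta)$. For the two coordinates of one class, the correlation is the cosine of an angle in a plane, and the inner product on that plane changes by a factor $1+O(\Delta)$. Lengths and areas change by such a factor, and hence so does the sine of the angle. The cosine is nonnegative under identity covariance and changes by $O(\Delta)$. The identity $1-\cos=\sin^2/(1+\cos)$ now proves \eqref{eq:corr}.

Let $\Delta'$ be a large constant multiple of $\Delta$, and let $g$ be an independent standard Gaussian. By \eqref{eq:corr}, the correlations of $\sqrt{1-\Delta'}\,W^*+\sqrt{\Delta'}g\one$ dominate those of $\widetilde W$. The same is true with $W^*$ and $\widetilde W$ exchanged.

Outside an event of probability $O(ke^{-R^2/2})$, each of these modifications moves every coordinate by $O(\sqrt\Delta R)$, and $\|W-\widetilde W\|_\infty=O(\Delta R)$. Apply (F5) in both directions. For some $h=O(\sqrt\Delta R)$ and all $u$, we obtain
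\[
F(u-h\one)-O(ke^{-R^2/2})\le\Pr[W\le u\mid V=v]\le F(u+h\one)+O(ke^{-R^2/2}).
\]
Since $\sqrt\Delta R^4\le c$, we may use \eqref{eq:shift}, which gives
\begin{equation}\label{eq:cond}
\Pr[W\le u\mid V=v]=(1+O(\sqrt\Delta R^4))F(u)+O(ke^{-R^2/2}).
\end{equation}

\paragraph{Integrating.}
Ties have probability zero. So the event defining $p_{\alpha\beta}$ is the intersection of $\{X_\alpha\ge X_\beta,\ T_\beta\ge T_\alpha\}$, which depends only on $V$, with $\{W\le u(V)\}$, where $u(V)=(X_\alpha,T_\beta/s_j)_{j\notin\{\alpha,\beta\}}$.

On $\|v\|_\infty\le R$, the densities of $V$ and $V^*$ have ratio $1+O(\Delta R^2)$. The complement has probability $O(e^{-R^2/4})$ under both laws. Integrating \eqref{eq:cond} with $u=u(v)$ over the first event gives
\[
p_{\alpha\beta}=(1+O(\sqrt\Delta R^4))\,p^*_{\alpha\beta}+O(ke^{-R^2/4}),
\]
as claimed.\qed

\end{document}
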